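# A One-Step Convergence Proof for Relaxed FISTA in Nonlinear Diffractive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging under multiple scattering leads to cost functions that add a smooth nonconvex term to a nonsmooth convex one. Ma, Mansour, Liu, Boufounos, and Kamilov minimize such functions with relaxed FISTA, and prove that its gradient mapping tends to zero, with an explicit $O(1/K)$ bound on the smallest squared norm. We give a simpler proof of their theorem. Stacked into one vector, the first $K$ iterations form a single proximal gradient step from a perturbed point. We estimate that step with the mean value theorem and the law of cosines. The proof needs neither a Lyapunov function nor the descent lemma. It covers the full range of parameters in the original theorem and reduces its constant by a factor greater than five.

## I. Introduction

A strongly scattering object produces measurements that depend nonlinearly on its permittivity. The least-squares misfit is then nonconvex, and the total variation (TV) penalty used to regularize it is nonsmooth. The proximal gradient method (ISTA) handles both features but is slow. Its accelerated form, FISTA [2], was designed for convex problems.

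Ma et al. [1] multiply the momentum of FISTA by a factor $\alpha<1$ and call the result relaxed FISTA. Their main theorem [1, Proposition 3] shows that the iterates become stationary for every step size $0<\gamma\le(1-\alpha^2)/(2L)$, where $L$ is a Lipschitz constant for the gradient of the misfit.

The difficulty is that momentum can raise the cost from one iteration to the next. The usual remedy is to add a kinetic term to the cost and tune its weight until the sum decreases. We instead compare the two lists
$$(\mathbf f_0,\dots,\mathbf f_{K-1})\quad\text{and}\quad(\mathbf f_1,\dots,\mathbf f_K).$$
The second is obtained from the first by one proximal gradient step, after a perturbation by the momentum. This perturbation is a shifted and damped copy of the difference between the lists, so its length is at most $\alpha$ times their distance. Such a step does decrease the cost, and its decrease inequality is the theorem.

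### A. Contributions

This paper provides:

- A reduction of the convergence theorem to one inequality about three points, in which no iteration index appears.
- A short proof of that inequality. It gives the whole of [1, Proposition 3], with $(1+\gamma L)^2$ in place of $(3+\gamma L)^2$.
- A proof that the constant $L$ exists, which treats the scalar and 3D vectorial models together and needs no formula for the gradient.

### B. Related Work

The earlier analyses closest to ours rest on the decrease of a Lyapunov function $\mathcal F(\mathbf f_k)+\mu\|\mathbf f_k-\mathbf f_{k-1}\|^2$, where $\mathcal F$ is the cost. This function goes back to Zavriev and Kostyuk [3]. It is used in iPiano [4], by Wen, Chen, and Pong [5], and by Khanh, Mordukhovich, and Tran [6]. It is implicit in the telescoping sum of [1], and [7] has a multi-step version. The simplest earlier argument that we know is that of [5]. Section IV compares it with ours.

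The individual tools used below are known. Inequality (12) has close relatives in the proof in [1], in [5, (3.4)], and in [6, (3.12)]. Kanzow and Mehlitz [8] replace the descent lemma by the mean value theorem for line-search methods without momentum. Estimate (13) is the usual bound on consecutive fixed-point residuals [9, Chapter 10]. Condition (7) is a relative error criterion in the spirit of Rockafellar [10].

Product spaces are a classical device in splitting methods [11]. Regarding a trajectory as one vector is also standard in input-output stability theory [12], which has been applied to momentum methods [13], [14]. We have not seen the stacked iterates treated as a single proximal gradient step before.

## II. Problem Formulation

The permittivity contrast $\mathbf f\in\mathbb R^N$ is estimated from measurements $\mathbf m$ by minimizing $\mathcal F=\mathcal D+\mathcal R$, where
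$$
\mathcal D(\mathbf f)=\tfrac12\big\|\mathbf m-\mathbf B(\mathbf f)\mathbf A(\mathbf f)^{-1}\mathbf u^{\rm in}\big\|^2,
\qquad
\mathcal R(\mathbf f)=\tau\,\mathrm{TV}(\mathbf f)+\chi_{\mathcal C}(\mathbf f).
\tag{1}
$$
Here $\mathbf u^{\rm in}$ is the incident field, $\tau>0$, and $\chi_{\mathcal C}$ equals $0$ on a nonempty compact convex set $\mathcal C$ and $+\infty$ elsewhere. In the scalar model, $\mathbf A(\mathbf f)=\mathbf I-\mathbf G\,\mathrm{diag}(\mathbf f)$ and $\mathbf B(\mathbf f)=\mathbf H\,\mathrm{diag}(\mathbf f)$, where $\mathbf G$ and $\mathbf H$ discretize Green's function. In the 3D vectorial model of [1], the matrices $\mathbf A$ and $\mathbf B$ are larger but still affine in $\mathbf f$.

The convergence proof uses only the following properties, which make sense in any dimension.

- **(A1)** $\mathcal R$ is proper, lower semicontinuous, and convex, with domain $\mathcal C$.
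- **(A2)** $\mathcal D$ is differentiable on a neighborhood of a set $\mathcal U\supset\mathcal C$, and $\nabla\mathcal D$ is $L$-Lipschitz on $\mathcal U$, where $L>0$.

The set $\mathcal U$ need not be convex or bounded. We set $\mathcal F=+\infty$ outside $\mathcal C$.

For $\gamma>0$, the point $\mathbf y=\mathrm{prox}_{\gamma\mathcal R}(\mathbf v)\in\mathcal C$ is the minimizer of $\gamma\mathcal R+\frac12\|\cdot-\mathbf v\|^2$. Its optimality condition [9, Chapter 6] is
$$
\gamma\big(\mathcal R(\mathbf x)-\mathcal R(\mathbf y)\big)\ge\langle\mathbf v-\mathbf y,\mathbf x-\mathbf y\rangle
\quad\text{for all }\mathbf x\in\mathcal C.
\tag{2}
$$
Adding (2) for two pairs $(\mathbf v,\mathbf y)$ and $(\mathbf v',\mathbf y')$, each tested at the other minimizer, gives $\|\mathbf y-\mathbf y'\|^2\le\langle\mathbf v-\mathbf v',\mathbf y-\mathbf y'\rangle$. Hence $\mathrm{prox}_{\gamma\mathcal R}$ is nonexpansive.

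For $\mathbf s\in\mathcal U$, the proximal gradient step and the gradient mapping are
$$
T(\mathbf s)=\mathrm{prox}_{\gamma\mathcal R}\big(\mathbf s-\gamma\nabla\mathcal D(\mathbf s)\big),
\qquad
\mathcal G_\gamma(\mathbf s)=\frac{\mathbf s-T(\mathbf s)}{\gamma}.
\tag{3}
$$
The zeros of $\mathcal G_\gamma$ are the stationary points of $\mathcal F$.

## III. Proposed Approach

### A. Relaxed FISTA

Throughout the paper, the parameters satisfy the condition of [1]:
$$
0\le\alpha<1,\qquad 0<\gamma\le\frac{1-\alpha^2}{2L}.
\tag{4}
$$
From an initial point $\mathbf s_1=\mathbf f_0$, relaxed FISTA computes
$$
\mathbf f_k=T(\mathbf s_k),\qquad
\mathbf s_{k+1}=\mathbf f_k+\beta_k(\mathbf f_k-\mathbf f_{k-1}),\qquad k\ge1,
\tag{5}
$$
with weights
$$
\beta_k=\alpha\,\frac{t_k-1}{t_{k+1}},\qquad
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2},\qquad t_1\ge1.
\tag{6}
$$
Since $t_{k+1}\ge t_k\ge1$, we have $0\le\beta_k\le\alpha$. Nothing else about the weights will be used.

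Our basic estimate concerns a single step, taken from a point $\mathbf s$ near the current point $\mathbf x$.

**Proposition 1.** Assume (A1), (A2), and (4). Let $\mathbf x\in\mathcal C$, $\mathbf s\in\mathcal U$, and $\mathbf y=T(\mathbf s)$. If
$$
\|\mathbf s-\mathbf x\|\le\alpha\|\mathbf y-\mathbf x\|,
\tag{7}
$$
then
$$
\|\mathcal G_\gamma(\mathbf y)\|^2\le M\big(\mathcal F(\mathbf x)-\mathcal F(\mathbf y)\big),
\qquad M:=\frac{2(1+\gamma L)^2}{\gamma(1-\gamma L)}.
\tag{8}
$$

*Proof.* Given in Appendix VI-A.

### B. Theoretical Analysis

We first record that the imaging problem has a Lipschitz constant.

**Proposition 2.** Let $\mathcal D$ be as in (1), in either model. If $\mathcal U$ is bounded and $\mathbf A$ is nonsingular on the closure of $\mathcal U$, then $\nabla\mathcal D$ is Lipschitz on $\mathcal U$.

*Proof.* Given in Appendix VI-B.

The statement of [1, Proposition 2] omits the closure, but its proof uses a uniform bound on $\|\mathbf A^{-1}\|$ over $\mathcal U$, which is equivalent to our hypothesis. The closure cannot be dropped, as $\mathcal D(f)=f^2/(2(1-f)^2)$ on $\mathcal U=(0,1)$ shows.

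In the convergence theorem of [1], $L$ is a Lipschitz constant on a set $\mathcal U$ covering every value that the iterates can take. Thus $\mathcal U$ contains the feasible set $\mathcal C$ and the points $\mathbf s_k$. One such choice is the compact set
$$
\{\mathbf p+\beta(\mathbf p-\mathbf p'):\ \mathbf p,\mathbf p'\in\mathcal C\cup\{\mathbf f_0\},\ 0\le\beta\le\alpha\}.
$$

**Proposition 3.** Assume (A1), (A2), and (4). Suppose that $\mathcal U$ contains every $\mathbf s_k$ and that $\mathcal F^*:=\inf\mathcal F>-\infty$. Then $\|\mathcal G_\gamma(\mathbf f_k)\|\to0$, and
$$
\sum_{k=1}^{\infty}\|\mathcal G_\gamma(\mathbf f_k)\|^2\le M\big(\mathcal F(\mathbf f_0)-\mathcal F^*\big).
\tag{9}
$$
In particular, for every $K\ge1$,
$$
\min_{1\le k\le K}\|\mathcal G_\gamma(\mathbf f_k)\|^2\le
\frac{2L(1+\gamma L)^2\big(\mathcal F(\mathbf f_0)-\mathcal F^*\big)}{K\gamma L(1-\gamma L)}.
\tag{10}
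$$

*Proof.* Given in Appendix VI-C.

The imaging cost is nonnegative, so $\mathcal F^*>-\infty$ holds automatically for (1). The bound in [1, Proposition 3] is (10) with $(3+\gamma L)^2$ in place of $(1+\gamma L)^2$. Since $\gamma L\le\frac12$, that bound is at least $49/9$ times ours. Proposition 3 therefore contains the theorem of [1], together with its extension to general composite problems noted there.

## IV. Comparison with Earlier Proofs

**Comparison with the original proof.** The argument in [1] first integrates the gradient to obtain a quadratic bound on $\mathcal D$. It then derives a recursion linking three consecutive iterates, balances its coefficients, and telescopes it. This gives convergence at the points $\mathbf s_k$, and a further stage carries the limit and the rate over to $\mathbf f_k$. Our proof has no quadratic bound and no recursion. One application of Proposition 1 gives the result at the points $\mathbf f_k$.

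**Comparison with the Lyapunov proof.** Wen, Chen, and Pong [5, Lemmas 3.1, 3.3, 3.4, and (3.20)–(3.23)] use two quadratic bounds on $\mathcal D$, one from above and one from below. They then find an admissible weight $\mu$, prove that the Lyapunov function decreases, deduce that $\sum_k\|\mathbf f_k-\mathbf f_{k-1}\|^2$ is finite, and bound the gradient mapping by two consecutive increments. In our proof, one mean value replaces both quadratic bounds, and reading off (14) replaces the Lyapunov argument.

Their result allows larger step sizes than (4), under a global Lipschitz assumption. However, the passage through the increments introduces the factor $1/(1-(1+\gamma L)\alpha^2)$, which is unbounded as $\alpha\to1$. Their proof thus gives the limit in the theorem of [1], but must be modified to give its constant.

**Momentum with longer memory.** The Lyapunov function needs further terms when the momentum has longer memory [7], whereas our proof stays the same. Suppose that
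$$\mathbf s_{k+1}=\mathbf f_k+\sum_{i=0}^r\theta_i(\mathbf f_{k-i}-\mathbf f_{k-i-1}),$$
with $\mathbf f_j=\mathbf f_0\in\mathcal C$ for $j<0$. If $|\sum_i\theta_i\zeta^i|\le\alpha$ for all complex $\zeta$ of modulus one, Parseval's identity gives (7) for the stacked vectors, and Proposition 3 follows as before.

## V. Conclusion

We proved the convergence theorem for relaxed FISTA by viewing $K$ iterations as one proximal gradient step with relative error at most $\alpha$. The step-size condition of [1] is enough to make that step decrease the cost. The argument applies to the scalar and vectorial imaging models, and to any composite problem satisfying the hypotheses of Proposition 3.

## VI. Appendix

### A. Proof for Proposition 1

Put $q=\gamma L$, and denote the sides of the triangle $\mathbf x,\mathbf y,\mathbf s$ by
$$
a=\|\mathbf s-\mathbf x\|,\qquad b=\|\mathbf s-\mathbf y\|,\qquad c=\|\mathbf x-\mathbf y\|.
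$$
By the mean value theorem, $\mathcal D(\mathbf x)-\mathcal D(\mathbf y)=\langle\nabla\mathcal D(\mathbf z),\mathbf x-\mathbf y\rangle$ for some $\mathbf z$ on the segment $[\mathbf x,\mathbf y]\subset\mathcal C$. Multiply by $\gamma$ and add (2) with $\mathbf v=\mathbf s-\gamma\nabla\mathcal D(\mathbf s)$:
$$
\gamma\big(\mathcal F(\mathbf x)-\mathcal F(\mathbf y)\big)\ge
\langle\mathbf s-\mathbf y,\mathbf x-\mathbf y\rangle
+\gamma\langle\nabla\mathcal D(\mathbf z)-\nabla\mathcal D(\mathbf s),\mathbf x-\mathbf y\rangle.
\tag{11}
$$
The first term on the right equals $\frac12(b^2+c^2-a^2)$, by the law of cosines. Since $\|\mathbf z-\mathbf s\|\le\max(a,b)$, the second has modulus at most $q\max(a,b)\,c\le\frac q2(a^2+b^2+c^2)$. Hence
$$
2\gamma\big(\mathcal F(\mathbf x)-\mathcal F(\mathbf y)\big)\ge(b^2+c^2-a^2)-q(a^2+b^2+c^2).
\tag{12}
$$
By (7) and (4),
$$c^2-a^2\ge(1-\alpha^2)c^2\ge2qc^2\ge q(a^2+c^2),$$
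so the right side of (12) is at least $(1-q)b^2$. Finally, the proximal map is nonexpansive, so $T$ is $(1+q)$-Lipschitz on $\mathcal U$ and
$$
\gamma\|\mathcal G_\gamma(\mathbf y)\|=\|T(\mathbf s)-T(\mathbf y)\|\le(1+q)b.
\tag{13}
$$
Eliminating $b$ gives (8). ∎

### B. Proof for Proposition 2

By Cramer's rule, $\mathcal D$ is a rational function of $\mathbf f$ with denominator $|\det\mathbf A(\mathbf f)|^2$. It is therefore smooth on the open set where $\mathbf A$ is nonsingular. Multiply it by a smooth cutoff that is compactly supported in this set and equals $1$ near the closure of $\mathcal U$. The product, extended by zero, has bounded Hessian on $\mathbb R^N$. Its gradient is thus Lipschitz, and it agrees with $\nabla\mathcal D$ on $\mathcal U$. ∎

### C. Proof for Proposition 3

Suppose first that $\mathbf f_0\in\mathcal C$, and fix $K$. Extend $\mathcal D$, $\mathcal R$, and $\mathcal F$ to $(\mathbb R^N)^K$ by summing over the $K$ blocks. Gradients and proximal maps then act block by block, and (A1) and (A2) hold with $\mathcal C^K$, $\mathcal U^K$, and the same $L$. Set
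$$
\mathbf x=(\mathbf f_0,\dots,\mathbf f_{K-1}),\qquad
\mathbf s=(\mathbf s_1,\dots,\mathbf s_K),\qquad
\mathbf y=(\mathbf f_1,\dots,\mathbf f_K).
$$
With $\mathbf d_k=\mathbf f_k-\mathbf f_{k-1}$, the iteration (5) says that $\mathbf y=T(\mathbf s)$ and
$$
\mathbf y-\mathbf x=(\mathbf d_1,\dots,\mathbf d_K),\qquad
\mathbf s-\mathbf x=(\mathbf 0,\beta_1\mathbf d_1,\dots,\beta_{K-1}\mathbf d_{K-1}).
\tag{14}
$$
Since $|\beta_k|\le\alpha$, condition (7) holds. Proposition 1 now reads
$$
\sum_{k=1}^K\|\mathcal G_\gamma(\mathbf f_k)\|^2\le M\big(\mathcal F(\mathbf f_0)-\mathcal F(\mathbf f_K)\big).
$$
As $\mathcal F(\mathbf f_K)\ge\mathcal F^*$, this gives (9), and hence (10) and the limit.

*Infeasible initial point.* If $\mathbf f_0\notin\mathcal C$, the right sides of (9) and (10) are infinite, and only the limit needs proof. Raise every index in $\mathbf x,\mathbf s,\mathbf y$ by one, so that $\mathbf x$ starts at $\mathbf f_1\in\mathcal C$. Then $a^2\le\alpha^2c^2+\|\mathbf s_2-\mathbf f_1\|^2$. Inequalities (12) and (13) did not use (7), and $(1+q)\alpha^2\le1-q$ by (4). Thus (12) gives
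$$
(1-q)b^2\le2\gamma\big(\mathcal F(\mathbf f_1)-\mathcal F^*\big)+(1+q)\|\mathbf s_2-\mathbf f_1\|^2.
$$
This bound is independent of $K$, so (13) again shows that $\sum_k\|\mathcal G_\gamma(\mathbf f_k)\|^2<\infty$. ∎
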